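# The exact minimax error for equations in Hilbert space under a radius Lipschitz condition

Claude

*Autonomous unpublished manuscript*

Suppose that the derivative of an operator on a real Hilbert space satisfies Wang's radius Lipschitz condition with a positive, nondecreasing, continuously differentiable average $L$, and that a point within distance $r$ of the zero is given. We show that Newton's method, with its steps cut off at precomputed lengths, converges whenever $\int_0^rL<1$, and we give a bound $t_n$ for its $n$th error. If $r$ is below a threshold depending only on $L$, and the dimension is at least $2n+2$, then no deterministic method using $n$ evaluations of the operator and its derivatives can guarantee an error smaller than $t_n$. Newton's method itself does not attain this bound.

## 1. Introduction

Let $H$ be a real Hilbert space, and suppose that a zero $x^*$ of a $C^1$ map $f:H\to H$ is to be computed from a point $x_0$ with $\|x_0-x^*\|\le r$. The usual procedure is Newton's method

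$$x_{k+1}=x_k+d_k,\qquad d_k=-f'(x_k)^{-1}f(x_k). \tag{1.1}$$

Wang (2000) studied it under the *radius Lipschitz condition with the $L$ average*: $f'(x^*)$ is invertible and

$$\big\|f'(x^*)^{-1}\big(f'(x)-f'(x^*+\tau(x-x^*))\big)\big\|\le\int_{\tau\|x-x^*\|}^{\|x-x^*\|}L(u)\,du \tag{1.2}$$

for $\|x-x^*\|<R$ and $0\le\tau\le1$. We assume throughout that $L$ is positive, nondecreasing and continuously differentiable on $[0,R)$, and that $0<r<R$. Put

$$\Lambda(t)=\int_0^tL(u)\,du,\qquad M(t)=\int_0^tuL(u)\,du .$$

If $\Lambda(r)+M(r)/r<1$, Wang's argument bounds the errors of (1.1) by the sequence

$$\bar t_0=r,\qquad \bar t_{k+1}=\frac{M(\bar t_k)}{1-\Lambda(\bar t_k)}, \tag{1.3}$$

and his scalar example attains these bounds. For constant $L$ this gives the convergence radius $2/(3L)$ of Traub & Woźniakowski (1979). Another choice of $L$ gives the radius of Smale (1986). The assumptions on $L$ were weakened by Wang & Li (2003) and Ferreira (2011).

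These results are sharp for the iteration (1.1). We ask how far the estimate can be improved if the hypothesis is kept and the method is free. A *method with $n$ evaluations* chooses points $\hat x_0,\dots,\hat x_{n-1}$ in succession, anywhere in $H$, receives $f$ and $f'$ at each, and returns a point $\hat x_n$. Each choice is an arbitrary function of $x_0,r,L$ and all the earlier answers. Let

$$E_n(r)=\inf_{\text{methods}}\ \sup_{(f,x^*)}\|\hat x_n-x^*\|,$$

where the supremum is over all $f$ and zeros $x^*$ satisfying (1.2) and $\|x_0-x^*\|\le r$.

In Section 2 we define two functions $\Delta$ and $p$, with $\Delta(t)^2+p(t)^2=t^2$, by maximizing an angle in the plane. They depend only on $L$. The *truncated Newton method* is

$$x_{k+1}=x_k+\min\Big\{1,\frac{\Delta(t_k)}{\|d_k\|}\Big\}d_k,\qquad t_0=r,\quad t_{k+1}=p(t_k), \tag{1.4}$$

with $x_{k+1}=x_k$ if $d_k=0$. We prove that its errors are at most $t_n$ whenever $\Lambda(r)<1$ (Theorem 3.1). The main result, Theorem 5.2, is the matching lower bound: for all $r$ below a threshold independent of $n$,

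$$E_n(r)=t_n\qquad\text{whenever }\dim H\ge2n+2 .$$

The lower bound holds even if an evaluation returns the whole germ of $f$. So in this range neither memory nor higher derivatives improve on (1.4). We also show that $p(t)=M(t)(1+O(t^2\log(1/t)))$ as $t\to0$. Up to this error, the denominator in (1.3) can be removed and the numerator cannot be reduced.

The earlier optimality results known to us are of three kinds.

- The asymptotic order of iterations has been bounded, for example by Brent, Winograd & Wolfe (1973) and Colbrook (2026).
- Evaluation counts for second-order minimization and for nonlinear systems have been bounded up to constant factors, with terms of the form $\log\log(1/\varepsilon)$ in the local phase. See Arjevani, Shamir & Shiff (2019), and Yudin & Gasnikov (2026) and the work surveyed there.
- Exact minimax errors are known for smooth convex minimization (Drori, 2017) and, closest to this paper, for contractions with derivative information (Jang & Ryu, 2026). The rates there are sublinear or linear.

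We know of no earlier exact value for the class (1.2) in Hilbert space. Like Jang & Ryu, we use a chain of scalar functions and the resisting oracle of Nemirovsky & Yudin (1983). The difficulty here is that one equation must be extremal at every step, in its values and its derivatives at once. Shortening the Newton step is classical (see Deuflhard, 2004). Hildebrand (2021) found the best length of a single step for self-concordant minimization.

## 2. The Newton step and an extremal problem in the plane

Integrals without limits are taken with respect to $\tau\in[0,1]$.

LEMMA 2.1 Suppose that $f(x^*)=0$ and (1.2) holds. Let $a=x-x^*$ and $\rho=\|a\|$, with $\Lambda(\rho)<1$. Then $d=-f'(x)^{-1}f(x)$ exists, and $y=a+d$ satisfies

$$\|y\|\le\int\rho L(\tau\rho)\,\|\tau a-y\| . \tag{2.1}$$

*Proof.* Put $J(\tau)=f'(x^*)^{-1}f'(x^*+\tau a)$. Then $J(0)=I$, and $\|J(\tau)-J(\sigma)\|\le\Lambda(\tau\rho)-\Lambda(\sigma\rho)$ for $\sigma\le\tau$. In particular $J(1)$ is invertible. In terms of Stieltjes integrals,

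$$y+\int_0^1 dJ(\tau)\,y=J(1)y=J(1)a-\int_0^1J(\tau)a\,d\tau=\int_0^1\tau\,dJ(\tau)\,a .$$

Hence $y=\int_0^1dJ(\tau)(\tau a-y)$, and (2.1) follows. □

Fix $t>0$ with $\Lambda(t)<1$. In $\mathbb R^2$ put $a=(t,0)$ and

$$\lambda(\tau)=tL(\tau t),\qquad G(y)=\|y\|-\int\lambda(\tau)\|\tau a-y\| .$$

The set $\{G\le0\}$ is compact, since $\int\lambda=\Lambda(t)<1$, and it contains a neighbourhood of $0$. It contains no $y$ with first coordinate at least $t$, because $\|\tau a-y\|\le\|y\|$ for such $y$. So the angle between $a$ and $a-y$ has a maximum $\alpha\in(0,\pi/2)$ on this set. Define

$$\Delta(t)=t\cos\alpha,\qquad p(t)=t\sin\alpha . \tag{2.2}$$

Choose a maximizer $\bar y=(-\xi,h)$ with $h>0$, and write

$$D(\tau)=\|\tau a-\bar y\|,\quad \nu(\tau)=\frac{\tau a-\bar y}{D(\tau)},\quad \beta(\tau)=\frac{\tau t+\xi}{D(\tau)},\quad \ell=-\nu(0),\quad e=\nu(1).$$

Thus $\beta$ is the first coordinate of the unit vector $\nu$, and it is increasing.

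LEMMA 2.2 We have $0\le\xi\le\Lambda(t)D(0)$ and

$$\int\lambda D=D(0),\qquad \ell+\int\lambda\nu\ \perp\ e,\qquad \langle\ell,a\rangle+\int(1-\tau)\lambda\langle\nu,a\rangle=0 . \tag{2.3}$$

Moreover $p(t)\le D(0)<M(t)/(1-\Lambda(t))$, the ratio $p(t)/t$ is nondecreasing, and $p$ is left continuous.

*Proof.* By the maximality of $\alpha$, we have $G\ge0$ on the ray $\{a-\sigma e:\sigma>0\}$, which contains $\bar y$. Hence $G(\bar y)=0$, and $\nabla G(\bar y)=\ell+\int\lambda\nu$ is orthogonal to $e$. The third relation follows from

$$\langle\nabla G(\bar y),a\rangle=\langle\nabla G(\bar y),\bar y\rangle=D(0)+\int\lambda\,(\tau\langle\nu,a\rangle-D)=\int\tau\lambda\langle\nu,a\rangle .$$

It says that $\beta(0)=\int(1-\tau)\lambda\beta$. Since $\beta(0)\le\beta\le1$ and $\int\lambda<1$, this gives $0\le\beta(0)\le\Lambda(t)$, which is the bound on $\xi$.

The line through $a$ and $\bar y$ is at distance $p(t)$ from $0$, so $p(t)\le D(0)$. The strict triangle inequality gives $D(0)=\int\lambda D<M(t)+\Lambda(t)D(0)$.

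For $t'>t$, dilation by $t'/t$ maps the set $\{G\le0\}$ for $t$ into that for $t'$. So $\alpha$ is nondecreasing. Finally, $\xi\ge0$ implies $G(s\bar y)<0$ for $0<s<1$, and this inequality survives a small change of $t$. Thus $p$ is lower semicontinuous and, being nondecreasing, left continuous. □

## 3. Convergence ball of the truncated Newton method

THEOREM 3.1 Suppose that $f(x^*)=0$, that (1.2) holds, that $\|x_0-x^*\|\le r$ and that $\Lambda(r)<1$. Then (1.4) is well defined, $t_n\to0$, and

$$\|x_n-x^*\|\le t_n,\qquad n=0,1,\dots .$$

*Proof.* Lemma 2.2 gives $t_{k+1}/t_k\le p(r)/r<1$. It suffices to treat one step. Let $t=t_k$, $\Delta=\Delta(t)$ and $p=p(t)$, and put

$$\mu(\tau)=\frac{D(0)\lambda(\tau)}{D(\tau)},\qquad \mu_0=\int(1-\tau)\mu,\quad \mu_1=\int\tau\mu,\quad \mu_2=\int\tau(1-\tau)\mu .$$

Since $\xi\ge0$, the function $D$ is increasing, so $\mu_0+\mu_1\le\Lambda(t)<1$. We use repeatedly the identity

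$$\|\tau a-y\|^2=(1-\tau)\|y\|^2+\tau\|a-y\|^2-\tau(1-\tau)\|a\|^2 .$$

In the plane of Section 2, the function $\|y\|^2-\int\mu\|\tau a-y\|^2$ vanishes at $\bar y$, and its gradient there is $2D(0)\nabla G(\bar y)\perp e$. On the line $y=a-\sigma e$ it is therefore a quadratic in $\sigma$ with a double zero and positive leading coefficient. That is,

$$(1-\mu_0)\big(p^2+(\sigma-\Delta)^2\big)\ge\mu_1\sigma^2-\mu_2t^2\qquad\text{for all }\sigma. \tag{3.1}$$

Now let $a,d\in H$ be any vectors with $\rho=\|a\|\le t$ for which $y=a+d$ satisfies (2.1). Put $\theta=\min\{1,\Delta/\|d\|\}$ and $\sigma=\max\{\|d\|,\Delta\}$. We must show that $\|a+\theta d\|\le p$. We may assume $\rho>0$, and then $d\ne0$. It is enough to prove

$$\|y\|^2\le p^2+(\sigma-\Delta)^2. \tag{3.2}$$

Indeed, for $\theta=1$ this is the assertion, and for $\theta=\Delta/\sigma<1$ it gives

$$\|a+\theta d\|^2=(1-\theta)\rho^2+\theta\|y\|^2-\theta(1-\theta)\sigma^2\le t^2-\Delta^2=p^2 .$$

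Since $\rho L(\tau\rho)\le(\rho/t)\lambda(\tau)$, the Cauchy–Schwarz inequality and $\int\lambda D=D(0)$ turn (2.1) into

$$\|y\|^2\le\frac{\rho^2}{t^2}\big(\mu_0\|y\|^2+\mu_1\sigma^2-\mu_2\rho^2\big). \tag{3.3}$$

If $\rho=t$, then (3.2) follows from (3.1) and (3.3). For $\rho<t$ there are two cases.

Suppose that $p\le\Delta$. We may assume $\|y\|\ge p$, since otherwise (3.2) is clear. Then

$$\mu_0\|y\|^2+\mu_1\sigma^2-2\mu_2t^2\ge\mu_0p^2+\mu_1\Delta^2-2\mu_2t^2=D(0)\int(2\tau-1)\,\lambda\,\frac{\tau t^2-p^2}{D}.$$

The last fraction equals $t\beta-(t\xi+p^2)/D$, so it is increasing. It is nonnegative for $\tau\ge\frac12$, because $p^2\le t^2/2$. Pairing $\tau$ with $1-\tau$ shows that the integral is nonnegative. Hence the right-hand side of (3.3) does not decrease when $\rho$ is raised to $t$, and (3.2) follows as before.

Suppose that $p>\Delta$. Put $s=\rho/t$ and $\hat d=d/\|d\|$. The pair $a/s$, $d/s$ satisfies (2.1) with $\rho=t$, so

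$$\big\|a+\min\{\|d\|,s\Delta\}\hat d\big\|\le sp .$$

The vector $a+\theta d$ differs from the one on the left by at most $(1-s)\Delta\le(1-s)p$. □

## 4. An extremal equation

In this section $n\ge1$ is fixed, $L(0)=1$, and $rL'\le1$ on $[0,r]$. We replace $L$ by the constant $L(r)$ on $[r,\infty)$. This leaves the $t_k$ unchanged and makes $1\le L\le2$ everywhere. The symbols $\lesssim$, $\asymp$, $O$, $c$ and $C$ refer to positive absolute constants, and $r$ is assumed smaller than an absolute constant. None of these depends on $n$ or $L$. We write $u\otimes v$ for the operator $x\mapsto\langle v,x\rangle u$.

For $t\le r$ we have $t^2/2\le M(t)\le t^2$. Lemma 2.2 gives $M(t)\le D(0)\le M(t)/(1-2t)$, and hence

$$\xi\lesssim t^3,\qquad h=D(0)(1+O(t^2))\asymp t^2,\qquad D(1)=t(1+O(t^2)),\qquad p(t)=\frac{th}{D(1)}\asymp t^2. \tag{4.1}$$

Since $\max\{\tau t,h\}\le D(\tau)\le D(1)$, it follows that

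$$0\le\beta(\tau)\lesssim t+\frac\tau t,\qquad 1-\beta(\tau)^2\gtrsim t^2,\qquad \tau\|\nu'(\tau)\|\le1,\qquad \int\frac\lambda D\lesssim\log\frac1t . \tag{4.2}$$

In particular $t_{k+1}\asymp t_k^2$. So a sum of terms $t_j$, or $1/t_j$, or $\log(1/t_j)$, is comparable to its largest term.

Let $e_0,\dots,e_n$ be orthonormal, and define

$$a_n=t_ne_n,\qquad a_k=\Delta(t_k)e_k+a_{k+1},\qquad b_k=a_k/t_k,$$

$$U_k=\operatorname{span}\{e_k,\dots,e_n\},\qquad Y_k=a_0+U_k^\perp=a_k+U_k^\perp .$$

The zero of our equation will be $0$, the starting point will be $a_0$, and the $k$th query will lie in $Y_k$. For $y\in Y_k$ and $j\ge k$, the projection of $y$ on $U_j$ is $a_j$.

For each $k<n$, embed isometrically the plane of Section 2 belonging to $t=t_k$, so that $e\mapsto e_k$ and $a\mapsto a_k$. Give its objects the index $k$. With $\theta_k=\Delta(t_k)/D_k(1)\in[\frac12,1]$ we have

$$a_{k+1}=(1-\theta_k)a_k+\theta_k\bar y_k,\qquad |\langle\nu_k,b_{k+1}\rangle|\le t_{k+1}/D_k . \tag{4.3}$$

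Let $j<k$. Projecting on $U_k$ and using $|\langle\ell_k,b_k\rangle|=\beta_k(0)\lesssim t_k$, we find

$$\langle b_j,b_k\rangle=t_k/t_j,\qquad|\langle\ell_j,\ell_k\rangle|\lesssim t_k^2/t_{j+1}.$$

So the Gram matrices of $(b_k)$ and $(\ell_k)$ are $I+O(r)$ in operator norm.

Let $P_k$ be the orthogonal projection on $S_k=\operatorname{span}\{\ell_k,\dots,\ell_{n-1}\}$, with $P_n=0$. Then $\|P_kv\|^2\asymp\sum_{j\ge k}\langle v,\ell_j\rangle^2$, and in particular $\|P_{k+1}\ell_k\|\lesssim t_k^2$. Let $o_k$ be the unit vector along $\ell_k-P_{k+1}\ell_k$. The vectors $o_k,\dots,o_{n-1}$ form an orthonormal basis of $S_k$, and $\|o_k-\ell_k\|\lesssim t_k^2$.

Let $K(\tau)$ be the operator with range in $S_0$ determined by

$$\langle K(\tau)v,\ell_j\rangle=\lambda_j(\tau)\langle\nu_j(\tau),v\rangle\qquad(0\le j<n),$$

and put $T=I+\int K$. The operator $P_kK$ vanishes on $U_k^\perp$, and $\|P_kK\|+\tau\|P_kK'\|\lesssim t_k$. Hence $T$ is invertible, and by (2.3)

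$$T^*\ell_j=\ell_j+\int\lambda_j\nu_j\quad\text{is a nonzero multiple of }a_{j+1}. \tag{4.4}$$

Define $\psi_k$ on $[0,t_k]$ by

$$\psi_k(\tau t_k)=t_k^{-2}\langle K(\tau)a_k,o_k\rangle=L(\tau t_k)\beta_k(\tau)+O(t_k^3). \tag{4.5}$$

The error estimate uses $|\langle Ka_k,P_{k+1}\ell_k\rangle|\lesssim t_k^5$ and $\|\ell_k-P_{k+1}\ell_k\|=1+O(t_k^4)$. Extend $\psi_k$ continuously so that it is affine on $[-t_k,0]$ and on $[t_k,2t_k]$, and zero outside $[-t_k,2t_k]$. It is Lipschitz, and (4.2) and the bound on $P_kK'$ give

$$|\psi_k(s)|\le(1-ct_k^2)L(|s|),\qquad|\psi_k(s)|\lesssim t_k+\frac{|s|}{t_{k+1}},\qquad|s\psi_k'(s)|\lesssim1\ \text{ a.e.} \tag{4.6}$$

Let $\varphi_k''=\psi_k$ with $\varphi_k(0)=\varphi_k'(0)=0$. Fix a smooth function $\zeta$ equal to $1$ near $0$ and to $0$ on $[\frac12,\infty)$. Set

$$f_0(x)=x+\sum_{k<n}\varphi_k(\langle x,b_k\rangle)\,o_k,\qquad f(x)=f_0(x)+\sum_{k<n}\zeta\Big(\frac{\|x-a_k\|}{t_k}\Big)g_k,$$

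where

$$\theta_kg_k=f_0'(a_k)a_k-\theta_kf_0(a_k)-Ta_{k+1}.$$

We call the terms of the last sum *bumps*. Their supports are disjoint, and $\langle x,b_k\rangle\ge\frac{\sqrt3}2\|x\|$ on the support of the $k$th. Thus $f(0)=0$, $f'(0)=I$, the derivative $f''$ is bounded and Lipschitz, and

$$f'(a_k)a_k-\theta_kf(a_k)=Ta_{k+1}. \tag{4.7}$$

Write $v_y(\tau)=f''(\tau y)(y,y)$, and let $v_y^0$ be the same expression for $f_0$. Taylor's formula reads

$$f(y)=y+\int(1-\tau)v_y,\qquad f'(y)y=y+\int v_y . \tag{4.8}$$

LEMMA 4.1 Let $k<n$. Then $P_kg_k=0$ and

$$\|g_k\|+\|(I-P_k)v_{a_k}(\tau)\|\lesssim t_k^{7/2}.$$

For $y\in Y_k$ we have $P_kv_y=P_kKa_k$ and $P_kf(y)=0$.

*Proof.* For $y\in Y_k$ and $j\ge k$,

$$\langle v^0_y,o_j\rangle=t_j^2\psi_j(\tau t_j)=\langle Ka_j,o_j\rangle=\langle Ka_k,o_j\rangle .$$

So $P_kv_y^0=P_kKa_k$, and $\langle v_y^0,\ell_j\rangle=\lambda_j\langle\nu_j,a_j\rangle$. Taylor's formula, (2.3) and (4.4) now give

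$$\langle f_0(y),\ell_j\rangle=0,\qquad\langle f_0'(y)y,\ell_j\rangle=\langle a_j,T^*\ell_j\rangle=\langle Ta_{k+1},\ell_j\rangle .$$

Taking $y=a_k$ shows that $P_kg_k=0$. The bumps of index at most $k$ are therefore annihilated by $P_k$. Those of index $j>k$ miss the ray through $y$, since $\langle y,b_j\rangle/\|y\|\le t_j/t_k$. This proves the last two assertions.

For $j<k$ we have $\langle a_k,b_j\rangle=t_k^2/t_j$, and $|\psi_j(\tau t_k^2/t_j)|\lesssim t_j$ by (4.6). Hence

$$\|(I-P_k)v^0_{a_k}\|\lesssim\sum_{j<k}t_k^4/t_j\lesssim t_k^{7/2}.$$

By (4.3), the quantity $|\langle\nu_j,a_{k+1}\rangle|$ is at most $t_{k+1}^2/D_j$ for $j\le k$. It is at most $t_j$ for $j>k$. So (4.2) gives $\|\int Ka_{k+1}\|\lesssim t_k^4\log(1/t_k)$. Taylor's formula and (4.3) also give

$$\theta_kg_k=-\theta_k\bar y_k+\int(1-\theta_k+\theta_k\tau)v^0_{a_k}-\int Ka_{k+1}.$$

Since $\bar y_k\in S_k$, applying $I-P_k$ yields $\|g_k\|\lesssim t_k^{7/2}$. The $k$th bump thus has second derivative $O(t_k^{3/2})$. It is the only bump that meets the segment $[0,a_k]$, and the bound for $v_{a_k}$ follows. □

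LEMMA 4.2 For all $x$,

$$\|f''(x)x\|\le\|x\|L(\|x\|). \tag{4.9}$$

There is an absolute constant $c_1\in(0,1)$ such that, if $k<n$, $y\in Y_k$ and $\|y\|\ge2t_k$, then

$$\|v_y(\tau)\|\le L(\tau\|y\|)\big(\|y\|^2-2c_1t_k^2\big). \tag{4.10}$$

*Proof.* Let $\rho=\|x\|>0$ and $\|v\|=1$. Put

$$X_j=\langle x,b_j\rangle/\rho,\qquad V_j=\langle v,b_j\rangle,\qquad \Sigma=\frac{\|f''(x)(x,v)\|^2}{\rho^2L(\rho)^2}.$$

Apart from at most one bump, $f''(x)(x,v)$ equals $\rho\sum_j\psi_j(\rho X_j)X_jV_jo_j$. Let $\eta$ be a small absolute constant, fixed below, and take $r$ small compared with $\eta^2$.

If $X_j^2\le1-\eta^2$ for all $j$, then $\sum V_j^2\le1+Cr$ gives $\Sigma\le1-\eta^2/2$.

Otherwise $X_i^2=1-\omega^2$ for some $i$, with $0\le\omega<\eta$. Write $V_i^2=1-\chi^2$. Splitting $x/\rho$ along $b_i$ and its orthogonal complement gives

$$\sum_{j>i}X_j^2\lesssim\omega^2+t_i^2,\qquad\sum_{j<i}X_j^2\lesssim\omega^2+t_i,$$

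and the same bounds hold for the $V_j$ with $\chi$ in place of $\omega$. Only the $i$th bump can contribute.

If $\rho>3t_i$, both this bump and $\psi_i(\rho X_i)$ vanish, so $\Sigma\le C\eta^2\le\frac12$.

If $\rho\le3t_i$, then $|\psi_j(\rho X_j)|\lesssim\eta$ for $j<i$, by (4.6). Since $g_i\perp o_j$ for $j\ge i$, we obtain

$$\Sigma\le(1-ct_i^2)(1-\omega^2)(1-\chi^2)+C(\omega^2+t_i^2)(\chi^2+t_i^2)+C\eta^2(\omega^2+t_i)(\chi^2+t_i)+Ct_i^3 .$$

With $W=t_i^2+\omega^2+\chi^2$, the first term is at most $1-cW$ and the others total at most $C\eta^2W$. For a sufficiently small $\eta$ it follows that $\Sigma\le1-c(t_i^2+\omega^2)$. This proves (4.9).

For (4.10) take $x=\tau y$ with $\tau>0$; the case $\tau=0$ follows by continuity. Now $X_j=t_j/\|y\|\le\frac12$ for $j\ge k$. So the index $i$, if it exists, is less than $k$, and

$$t_k/\|y\|=X_k\le\omega+t_k/t_i\lesssim\omega+t_i .$$

In every case, therefore, $\Sigma\le1-ct_k^2/\|y\|^2$. Choose $v=y/\|y\|$. □

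We next specify the derivatives that a method will be shown. They differ from those of $f$ only across the ray through the query.

LEMMA 4.3 For $k<n$ and $y\in Y_k$ there is a continuous path of operators $K_y(\tau)$ with

$$K_y(\tau)y=v_y(\tau),\qquad\|K_y(\tau)\|\le\|y\|L(\tau\|y\|), \tag{4.11}$$

such that $T_y=I+\int K_y$ satisfies

$$P_k(T_y-T)=0,\qquad T_y=T\ \text{ on }U_{k+1}. \tag{4.12}$$

*Proof.* Write $t=t_k$, $a=a_k$, $y=a+z$, $s=\|z\|$ and $\rho=\|y\|=\sqrt{t^2+s^2}$.

*Case 1: $z=0$.* The vectors $a$ and $\nu_k(\tau)$ span the $k$th plane. On this plane define

$$K_aa=v_a,\qquad K_a\nu_k=\lambda_k\ell_k .$$

Put $K_a=K$ on $U_{k+1}\cap a_{k+1}^\perp$, and $K_a=0$ on $U_k^\perp$. Write

$$K_a=\lambda_k\,\ell_k\otimes\nu_k+B .$$

Then $B\nu_k=0$. By Lemma 4.1, the vector $Ba=v_a-t\lambda_k\beta_k\ell_k$ is orthogonal to $\ell_k$. Its norm is $O(t^{7/2})$: the part of $v_a$ along $o_k$ differs from $t\lambda_k\beta_k\ell_k$ by $O(t^4)$, the part in $S_{k+1}$ is $O(t^4)$, and the rest is $O(t^{7/2})$. The sine of the angle between $a$ and $\nu_k$ is $\gtrsim t$, by (4.2). So $B$ has norm $O(t^{3/2})$ on the plane.

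The space $U_{k+1}\cap a_{k+1}^\perp$ is orthogonal to $\nu_0,\dots,\nu_k$. On it, $B=K$ therefore has norm $O(t^2)$ and range orthogonal to $\ell_k$. Altogether,

$$B\nu_k=0,\qquad B^*\ell_k=0,\qquad\|B\|\lesssim t^{3/2}.$$

Hence $\|K_a\|=\max\{\lambda_k,\|B\|\}=\lambda_k$, which gives (4.11).

Integrate the identity $K_a(\tau a-\bar y_k)=\lambda_kD_k\ell_k$. By (2.3) the right-hand side integrates to $\bar y_k$. With (4.8) this yields

$$T_a\bar y_k=\int\tau v_a=f'(a)a-f(a),\qquad T_aa=f'(a)a .$$

By (4.3) and (4.7), $T_aa_{k+1}=Ta_{k+1}$. So $T_a=T$ on $U_{k+1}$. The operator $P_k(T_a-T)$ also vanishes on $U_k^\perp$ and, by Lemma 4.1, at $a$. It is therefore zero.

In the other two cases we put

$$K_y=K_a+\frac{(v_y-v_a)\otimes u}{\|u\|^2},\qquad u=\begin{cases}z,&0<s\le Nt,\\ y-a_{k+1},&s>Nt,\end{cases}$$

where $N\ge2$ is an absolute constant with $2/N^2\le c_1/4$. For either choice, $\langle u,y\rangle=\|u\|^2$ and $u\perp U_{k+1}$. Also $P_k(v_y-v_a)=0$ by Lemma 4.1. So only the norm bound remains to be proved. Write $L_\tau=L(\tau\rho)$.

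*Case 2: $0<s\le Nt$.* For $j<k$ put $\sigma_0=\langle a,b_j\rangle\lesssim rt$ and $\sigma=\langle y,b_j\rangle$. Then

$$|\sigma^2\psi_j(\tau\sigma)-\sigma_0^2\psi_j(\tau\sigma_0)|\le L_\tau(\sigma-\sigma_0)^2+C\sigma_0|\sigma-\sigma_0| .$$

For $|\sigma-\sigma_0|\le\sigma_0$ this follows by differentiating and using (4.6). Otherwise it follows by bounding the two terms on the left separately.

Only the $k$th bump meets $[0,y]$. Its second and third derivatives are $O(t^{3/2})$ and $O(t^{1/2})$, so it contributes $O(t^{5/2}s)$ to $v_y-v_a$. Since $\sum_j\langle z,b_j\rangle^2\le(1+Cr)s^2$, we get

$$\|v_y-v_a\|\le L_\tau(1+Cr)s^2+Crts .$$

The operator $K_y-\lambda_k\ell_k\otimes\nu_k$ annihilates $\nu_k$ and has range orthogonal to $\ell_k$. Its norm is at most $L_\tau(s+Cr^{1/2}t)$. This is at most $L_\tau\rho$, because $\rho-s\ge t/(2N+1)$. Since also $\lambda_k\le L_\tau\rho$, the bound follows.

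*Case 3: $s>Nt$.* Put $w=(v_y-v_a)/\|u\|$. By Lemmas 4.1 and 4.2,

$$\|v_y-v_a\|\le\|v_y\|+\|(I-P_k)v_a\|\le L_\tau(\rho^2-c_1t^2).$$

Also $\|u\|^2=\rho^2-t_{k+1}^2\ge\rho^2-c_1t^2$. Thus $\|w\|^2\le L_\tau^2(\rho^2-c_1t^2)$.

Let $v$ be a unit vector with $\langle v,u\rangle^2=(1-\omega^2)\|u\|^2$, where $\omega\ge0$. Its projection on $U_k$ has norm at most $t/\rho+\omega$. Since $\langle K_av,w\rangle=\langle Bv,w\rangle$,

$$\begin{aligned}\frac{\|K_yv\|^2}{L_\tau^2}&\le\frac{t^2}{\rho^2}(t+\rho\omega)^2+Ct^{3/2}(t+\rho\omega)+(\rho^2-c_1t^2)(1-\omega^2)\\&\le\rho^2-\Big(\frac{c_1}2-\frac2{N^2}-Cr^{1/2}\Big)(t^2+\rho^2\omega^2)\le\rho^2 .\end{aligned}$$

This completes the proof. □

## 5. The optimality of the error estimate

The next lemma installs these derivatives at finitely many points. It depends on the fact that (1.2) constrains $f'$ only along rays.

LEMMA 5.1 Let $L\ge1$ be continuous and nondecreasing. Let $f$ have a bounded Lipschitz second derivative, with $f'(0)=I$, and let it satisfy (4.9). Suppose that finitely many nonzero points $y$ are given, on distinct rays from $0$, each with a continuous path $K_y$ satisfying (4.11). Then for every $\varepsilon>0$ there is a $C^2$ map $\tilde f$ such that

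- $\tilde f=f$ near $0$;
- $\tilde f(x)=f(y)+T_y(x-y)$ near each given $y$, where $T_y=I+\int K_y$;
- $\|\tilde f''(x)x\|\le(1+\varepsilon)\|x\|L(\|x\|)$ for all $x$.

*Proof.* The changes will be made in arbitrarily thin cones, so it suffices to consider one point $y$.

The path $K_y(\tau)-f''(\tau y)y$ annihilates $y$ and has integral $T_y-f'(y)$. Multiply it by a cutoff with values in $[0,1]$ that removes short intervals at both ends. Mollify the result, and add a small smooth term that restores the integral. By the convexity of the norm, we obtain a smooth path $Z$, compactly supported in $(0,1)$, with

$$Z(\tau)y=0,\qquad\int Z=T_y-f'(y),\qquad\|f''(\tau y)y+Z(\tau)\|\le\Big(1+\frac\varepsilon3\Big)\|y\|L(\tau\|y\|).$$

For $\eta>0$ take a smooth $\vartheta:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[\eta,\infty)$, with $|s\vartheta'(s)|+|s^2\vartheta''(s)|\le\eta$. A slowly varying function of $\log s$ will do.

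Write $x=\tau y+w$ with $w\perp y$. For $\tau>0$ put

$$u(x)=\vartheta(\|w\|/\tau)\,w,\qquad f_1(x)=f(x)+\Big(\int_0^\tau Z(\sigma)\,d\sigma\Big)u(x),$$

and put $f_1=f$ elsewhere. Then $f_1$ is $C^2$ and equals $f$ near $0$. Moreover $f_1(y)=f(y)$ and $f_1'(y)=T_y$.

Let $\eta\to0$ with $y$ and $Z$ fixed. The map $u$ is positively homogeneous, with $\|u\|\le\eta\tau$. Its derivative is $\vartheta$ times the projection on $y^\perp$, plus $O(\eta)$. Therefore

$$f_1''(x)x-f''(x)x=\tau Zu'+\big((Z+\tau Z')u\big)\otimes\frac y{\|y\|^2}=\tau\vartheta Z(\tau)+O(\eta).$$

This difference vanishes unless $\tau\in\operatorname{supp}Z$ and $\|w\|\le\eta$. On that set $\tau$ is bounded away from $0$, and $f''(x)x=\tau f''(\tau y)y+O(\eta)$. By convexity and $\|x\|\ge\tau\|y\|$, the map $f_1$ satisfies the required bound with $1+2\varepsilon/3$ once $\eta$ is small.

Finally, let $A$ be the affine tangent map of $f_1$ at $y$. With a new, smaller $\eta$, put

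$$\tilde f=f_1-\vartheta(\|x-y\|)(f_1-A).$$

Then $\tilde f''=(1-\vartheta)f_1''+O(\eta)$ on $\|x-y\|\le\eta$, and nothing changes elsewhere. □

THEOREM 5.2 There is an absolute constant $c_0>0$ such that, if

$$rL(0)\le c_0,\qquad r\max_{0\le u\le r}L'(u)\le L(0), \tag{5.1}$$

then

$$E_n(r)=t_n\qquad\text{for every }n\ge1\text{ with }\dim H\ge2n+2 .$$

The same holds if each evaluation returns the germ of $f$ at the chosen point.

*Proof.* Condition (5.1) gives $\Lambda(r)\le2c_0<1$, so $E_n(r)\le t_n$ by Theorem 3.1. For the converse, translate and rescale so that $x_0=0$ and $L(0)=1$. Section 4 then applies.

A frame $e_0,\dots,e_n$ determines the point $x^*=-a_0$. Suppose that $k<n$ and $\hat x\perp e_k,\dots,e_n$. Then $y=\hat x+a_0$ lies in $Y_k$, and we assign to $\hat x$ the value and derivative

$$T^{-1}f(y),\qquad T^{-1}T_y . \tag{5.2}$$

We claim that these depend only on $\hat x,e_0,\dots,e_k$. Let $V$ be the span of those vectors. By construction $f(y)\in V\oplus U_{k+1}$. The operators $T-I$ and $T_y-I$ map into $V\oplus U_{k+1}$ and vanish on its orthogonal complement. By (4.4), $T^{-1}$ maps $S_k^\perp$ into $U_{k+1}^\perp$. Lemma 4.1 and (4.12) therefore show that $T^{-1}f(y)\in V$, and that $T^{-1}T_y-I$ maps into $V$ and vanishes on $V^\perp$.

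Any two admissible choices of $e_{k+1},\dots,e_n$ are related by an orthogonal map fixing $V$ pointwise. The construction of Section 4 is equivariant under orthogonal maps, and a map fixing $V$ leaves (5.2) unchanged. This proves the claim.

Now run an arbitrary method. When it has chosen $\hat x_k$, where $0\le k\le n$, select a unit vector $e_k$ orthogonal to

$$e_0,\dots,e_{k-1},\ \hat x_0,\dots,\hat x_k .$$

The dimension permits this. For $k<n$, answer with the affine germ given by (5.2). At a repeated point, repeat the earlier answer. When the frame is complete,

$$\|x_0-x^*\|=r,\qquad\|\hat x_n-x^*\|\ge\langle\hat x_n+a_0,e_n\rangle=t_n .$$

The points $\hat x_k+a_0$ lie in the hyperplane $\langle y,e_n\rangle=t_n$, so distinct ones lie on distinct rays. Apply Lemma 5.1 to them and put $F(x)=T^{-1}\tilde f(x-x^*)$. This map reproduces every answer, and $F(x^*)=0$. Moreover $F'(x^*)^{-1}F'(x)=\tilde f'(x-x^*)$. Integration along rays shows that $F$ satisfies (1.2) with $(1+\varepsilon)L$.

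To remove this factor, carry out the construction at radius $r/(1+\varepsilon)$, against the correspondingly rescaled method, and dilate by $1+\varepsilon$. The initial distance becomes $r$, and the average becomes $L(u/(1+\varepsilon))\le L(u)$. Writing $p^{\circ n}$ for the $n$th iterate of $p$, we obtain

$$E_n(r)\ge(1+\varepsilon)\,p^{\circ n}\big(r/(1+\varepsilon)\big).$$

Since $p$ is nondecreasing and left continuous, letting $\varepsilon\to0$ gives $E_n(r)\ge t_n$. □

## 6. Corollaries of the main results

We first compare the truncated method with Newton's.

COROLLARY 6.1 Suppose that $\Lambda(r)+M(r)/r<1$, and let $\bar t_n$ be the worst-case errors (1.3) of Newton's method. Then $t_1<\bar t_1$ and

$$t_n/\bar t_n\le(t_1/\bar t_1)^{2^{n-1}},\qquad n\ge1 .$$

Furthermore, as $t\to0$,

$$p(t)=M(t)\big(1+O(t^2\log(1/t))\big).$$

*Proof.* Let $\Phi=M/(1-\Lambda)$. Lemma 2.2 gives $p<\Phi$. The monotonicity of $L$ gives $\Phi(st)\le s^2\Phi(t)$ for $0\le s\le1$. Hence $t_{k+1}/\bar t_{k+1}\le(t_k/\bar t_k)^2$.

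For the last assertion, normalize $L(0)=1$. Integrate the inequalities $\tau t\le D\le\tau t+\xi+h^2/D$ against $\lambda$. By (4.1) and (4.2), this gives $D(0)=M(t)+O(t^4\log(1/t))$, and (4.1) gives $p(t)=D(0)(1+O(t^2))$. □

Outside the range (5.1), the first step is still optimal, and only a bounded number of evaluations can be saved.

COROLLARY 6.2 Suppose that $\Lambda(r)<1$ and that $H$ is infinite-dimensional. Then $E_1(r)=p(r)$. If $j$ is the first index for which (5.1) holds with $t_j$ in place of $r$, then

$$t_{n+j}\le E_n(r)\le t_n,\qquad n\ge1 .$$

*Proof.* The inequalities follow from the two theorems, since $E_n$ is nondecreasing in $r$.

For $n=1$ the construction needs no smallness. Here $o_0=\ell_0$, $K=\lambda_0\ell_0\otimes\nu_0$ and $\psi_0(\tau r)=L(\tau r)\beta_0(\tau)$. The operator $T$ is invertible because $\Lambda(r)<1$. Take $f=f_0$, and $K_y=K$ for all $y\in Y_0$. Then (4.9), (4.11) and (4.12) are immediate, and $P_0f(y)=0$ by (2.3). The proof of Theorem 5.2 applies unchanged. □

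The two standard choices of $L$ give the following cases directly. We take $c_0\le\frac15$, as we may.

COROLLARY 6.3 Let $L$ be constant. Under (1.2), the method (1.4) converges for $r<1/L$, as compared with Newton's radius $2/(3L)$. It attains $E_n(r)$ if $Lr\le c_0$ and $\dim H\ge2n+2$.

COROLLARY 6.4 Let $L(u)=2\gamma/(1-\gamma u)^3$. Under (1.2), the method (1.4) converges for $r<(1-1/\sqrt2)/\gamma$, as compared with Newton's radius $(5-\sqrt{17})/(4\gamma)$. It attains $E_n(r)$ if $2\gamma r\le c_0$ and $\dim H\ge2n+2$.

REMARK We have not computed $c_0$, and for $n\ge2$ we do not know whether $E_n(r)=t_n$ throughout the range $\Lambda(r)<1$. The lower bounds concern deterministic methods and the full class (1.2). For its subclasses, such as maps with a Lipschitz derivative in the ordinary sense or Smale's analytic maps, only the upper bound is asserted.

## References

ARJEVANI, Y., SHAMIR, O. & SHIFF, R. 2019 Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.* **178**, 327–360.

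BRENT, R., WINOGRAD, S. & WOLFE, P. 1973 Optimal iterative processes for root-finding. *Numer. Math.* **20**, 327–341.

COLBROOK, M. J. 2026 Adversarial Wronskians: a proof of the Kung–Traub conjecture. arXiv:2610.40660.

DEUFLHARD, P. 2004 *Newton Methods for Nonlinear Problems.* Springer.

DRORI, Y. 2017 The exact information-based complexity of smooth convex minimization. *J. Complexity* **39**, 1–16.

FERREIRA, O. P. 2011 Local convergence of Newton's method under majorant condition. *J. Comput. Appl. Math.* **235**, 1515–1522.

HILDEBRAND, R. 2021 Optimal step length for the Newton method: case of self-concordant functions. *Math. Methods Oper. Res.* **94**, 253–279.

JANG, U. & RYU, E. K. 2026 Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947.

NEMIROVSKY, A. S. & YUDIN, D. B. 1983 *Problem Complexity and Method Efficiency in Optimization.* Wiley.

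SMALE, S. 1986 Newton's method estimates from data at one point. *The Merging of Disciplines* (R. Ewing, K. Gross & C. Martin, eds). Springer, pp. 185–196.

TRAUB, J. F. & WOŹNIAKOWSKI, H. 1979 Convergence and complexity of Newton iteration for operator equations. *J. Assoc. Comput. Mach.* **26**, 250–258.

WANG, X. 2000 Convergence of Newton's method and uniqueness of the solution of equations in Banach space. *IMA J. Numer. Anal.* **20**, 123–134.

WANG, X. & LI, C. 2003 Convergence of Newton's method and uniqueness of the solution of equations in Banach spaces II. *Acta Math. Sin. (Engl. Ser.)* **19**, 405–412.

YUDIN, N. & GASNIKOV, A. 2026 Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355.
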